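\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,times}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\g}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A greedy 1-NN classifier that is universally\\ Bayes consistent and nearly minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $1$-nearest neighbor classifier becomes Bayes consistent once a minimum vertex cover of the nearby, differently labeled pairs is removed from the sample. We study what happens when the minimum is replaced by the textbook $2$-approximation, which deletes such pairs greedily, closest first. For two labels, we prove that the resulting classifier is strongly Bayes consistent in every separable metric space. When distances are rounded and ties are broken at random, it also attains the minimax rates under H\"older and Tsybakov conditions, adaptively and up to logarithmic factors. It trains in nearly quadratic time, takes no local votes and changes no labels. For three or more labels, greedy deletion is consistent whenever the best label has probability above $1/2$, and this threshold is sharp on the real line. A different polynomial-time deletion rule is consistent for all distributions.
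\end{abstract}

\section{Introduction}
The nearest neighbor (NN) classifier reproduces the noise in its training labels, and so is in general not Bayes consistent \citep{CH67}. The classical remedy is a vote among many neighbors \citep{Stone77}, although voting over balls can fail in infinite dimension \citep{CG06}. Another remedy is to clean the sample and keep the $1$-NN rule.

\citet{KW15} showed that cleaning suffices. Following \citet{GKK14}, they join two sample points by an edge if their labels differ and their distance is less than a margin $\g$, and they delete a minimum vertex cover of this graph. With a data-dependent $\g$, the $1$-NN classifier on the remaining points is strongly Bayes consistent for two labels in bounded doubling spaces. Training takes time $O(n^{4.376})$, and no rate of convergence to the Bayes risk is given.

Their proof needs the cover to be minimum, since the fraction of deleted points serves as the empirical risk. Yet their own experiments use a greedy heuristic to search for the margin. Moreover, with three labels the exact problem is NP-hard, and the multiclass algorithm of \citet{KW14} uses a $2$-approximation. \citet{HKSW21} single out this factor of $2$ as the obstruction to a consistency proof, and later work moved to nets relabeled by majority vote. The factor is real. The standard approximation removes both ends of each edge in a maximal matching, and so discards a good point along with every noisy one.

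This paper shows that the points left by the greedy matching nevertheless classify almost as well as possible.

\paragraph{Main results.}
The rule is as follows. Go through the pairs of sample points in order of increasing distance, where only the order up to powers of two matters. If both points of a pair are still present and their labels differ, delete both. Stop at a distance $\g$ chosen by validation, and predict the label of the nearest survivor.
\begin{itemize}
\item[(i)] For two labels, this rule is strongly Bayes consistent for every distribution on every separable metric space (Theorem~\ref{thm:main}). Training takes time $O(n^2\log n)$.
\item[(ii)] Suppose that pairs with the same rounded distance are taken in random order. In dimension $d$, with H\"older exponent $\beta$ and Tsybakov exponent $\alpha$, the excess risk is
\[
\tilde O\Big(n^{-\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d}}\Big)\ \text{ for arbitrary marginals},\qquad
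\tilde O\Big(n^{-\frac{\beta(1+\alpha)}{2\beta+d}}\Big)\ \text{ for regular ones}
\]
(Theorem~\ref{thm:rates}). Both exponents are minimax, and the rule does not need to know $\alpha$, $\beta$ or $d$.
\item[(iii)] With more labels, the rule is consistent if the best label has conditional probability above $1/2$ almost everywhere. No smaller threshold suffices, even on $[0,1]$ (Theorem~\ref{thm:counter}). However, with $k$ labels, $k-1$ bipartite vertex covers per margin yield a margin-regularized $1$-NN classifier that is consistent for every distribution on every separable space (Theorem~\ref{thm:multi}).
\end{itemize}
To our knowledge, these are the first $1$-NN rules that only delete sample points and are universally consistent in all separable metric spaces. We also know of no earlier near-minimax guarantee for a classifier based on vertex covers, exact or approximate. We do not know whether the logarithms in (ii) can be removed, or whether (ii) holds when pairs are sorted by exact distance.

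\paragraph{Related work.}
Consistency of $1$-NN on a relabeled net was proved by \citet{KSW17} in doubling spaces. \citet{HKSW21} proved it in all separable spaces for their rule OptiNet, and \citet{GW21} did the same for a simpler rule. \citet{KeW23} obtained near-minimax rates for OptiNet in Euclidean space, with a tuned scale and a density bounded below; see also \citet{XK18}. In all these rules a prototype is labeled by a vote over a region chosen independently of the labels, so the error is governed by a sum of independent variables. In our rule, the survival of a point depends on chains of earlier deletions, which may start far away.

Deleting close pairs of opposite labels is an old heuristic, going back to the links of \citet{Tomek76}. Exact vertex covers at a fixed radius are also used for adversarial robustness \citep{BC20}. With exact distances, our deleted pairs form the stable matching studied for Poisson processes by \citet{HPPS09} and, with several colors, by \citet{HMP20}.

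Our proofs borrow several ideas. The use of Lipschitz functions to analyze $1$-NN is due to \citet{LB04}. That a single vertex changes a greedy matching along one alternating path is familiar from online matching \citep{BM08}. The decay of degrees under a random order was exploited by \citet{BFS12}. Lemma~\ref{lem:ruin} uses a differential inequality in the style of \citet{GP97}, and the pointwise form of Theorem~\ref{thm:point} follows the $k$-NN analysis of \citet{CD14}.

\section{Preliminaries}
\paragraph{Metric spaces.}
The instance space $(\X,\rho)$ is a separable metric space, and $B(x,r)$ is the open ball. We put $\rho(x,\emptyset)=\infty$. Two standard facts will be used. Any finite Borel partition of $\X$ has a countable Borel refinement with cells of arbitrarily small diameter. Under a Borel probability measure, every Borel set is approximated in measure by its closed subsets.

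\paragraph{Learning model.}
The label set $\Y$ has $k<\infty$ elements. Examples $(X,Y)$ have law $P$, with marginal $\mu$ and conditional probabilities $\eta_y(x)=\P(Y=y\mid X=x)$. We write $s_y=2\eta_y-1$. The risk of a classifier is $R(h)=\P(h(X)\ne Y)$. The Bayes classifier $h^*$ has risk $R^*=1-\int\max_y\eta_y\,d\mu$. When $k=2$ we take $\Y=\{-1,1\}$ and $s=s_1$, so that
\begin{equation}\label{eq:excess}
R(h)-R^*=\int|s|\,\ind{h\neq h^*}\,d\mu .
\end{equation}
The learner sees the first $2n$ terms of an iid sequence. The first $n$ form the training sample $S$, with empirical measure $P_n$, and the others form the validation sample. Its output $\hat h_n$ is \emph{strongly Bayes consistent} if $R(\hat h_n)\to R^*$ almost surely.

For any fixed countable Borel partition $\Pi$ of $\X$, the strong law and Scheff\'e's lemma give
\begin{equation}\label{eq:cells}
\Delta_n(\Pi):=\sum_{B\in\Pi}\sum_{y\in\Y}\big|P_n(B\times\{y\})-P(B\times\{y\})\big|\longrightarrow0\qquad\text{a.s.}
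\end{equation}

\paragraph{Sub-samples and margin.}
Sample points are distinguished by their indices, even when their locations coincide. For $I\subset S$, let $I^y$ be the points of $I$ with label $y$. The $1$-NN classifier $h_I$ returns the label of the nearest point of $I$, with ties broken by index. It returns a fixed label if $I$ is empty. We call $I$ \emph{$\g$-separated} if its differently labeled points are at distance at least $\g$. For such $I$, the triangle inequality gives
\begin{equation}\label{eq:near}
\rho(x,I^y)<\g/2\quad\Longrightarrow\quad h_I(x)=y .
\end{equation}

\section{Learning Algorithm: Greedily Regularized $1$-NN}
The candidate margins are $\D=\{2^j:j\in\mathbb Z\}$. Divide the pairs of sample points into \emph{classes}: one for distance zero, and one for each range $[2^j,2^{j+1})$. An order on the pairs is \emph{closest-first} if it lists the classes by increasing distance. Within a class it may follow any measurable rule, even one that looks at the labels. Sorting by exact distance is one example. In the \emph{shuffled} order, each class is permuted uniformly at random, independently of the labels and of the other classes.

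\paragraph{Inner routine: deleting pairs.}
Algorithm~\ref{alg} returns the survivors $S_\g$ and the matching $M_\g$ of deleted pairs. The set $S_\g$ is $\g$-separated, and we write $h_\g=h_{S_\g}$.

\begin{algorithm}[h]
\caption{greedy deletion at margin $\g\in\D$}\label{alg}
\begin{algorithmic}[1]
\State $I\gets S$, \ $M\gets\emptyset$
\For{each pair $\{i,j\}$ with $\rho(X_i,X_j)<\g$, in closest-first order}
\If{$i$ and $j$ are both in $I$ and $Y_i\ne Y_j$}
\State remove $i$ and $j$ from $I$, and add $\{i,j\}$ to $M$
\EndIf
\EndFor
\State\Return $S_\g=I$ and $M_\g=M$
\end{algorithmic}
\end{algorithm}

\paragraph{Outer loop: choosing $\g$.}
The same order is used for all margins. Hence $M_\g$ grows with $\g$, and one scan produces every $S_\g$. At most $n/2+1$ of these sets are distinct. The output $\hat h_n$ is an $h_\g$ with the fewest validation errors.

Ordering and scanning the pairs takes time $O(n^2\log n)$. So does validation: for each validation point, sort $S$ by distance once, and advance a pointer along this list as points are deleted.

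\section{Consistency proof}
\begin{theorem}\label{thm:main}
Let $\X$ be a separable metric space. Assume that $k=2$, or that $\max_y\eta_y>1/2$ holds $\mu$-almost everywhere. Then for any closest-first orders, $R(\hat h_n)\to R^*$ almost surely.
\end{theorem}

We write
\[
R(\hat h_n)-R^*=\Big(R(\hat h_n)-\min_{\g\in\D}R(h_\g)\Big)+\Big(\min_{\g\in\D}R(h_\g)-R^*\Big)=\text{(I)}+\text{(II)}
\]
and treat the terms in turn. The lemmas of this section and the next are proved in the Appendix.

\subsection{The term (I)}\label{sec:I}
Given $S$ and the order, there are at most $n^2$ candidate classifiers, and they are independent of the validation sample. Hoeffding's inequality gives $\P(\text{(I)}>2\eps)\le2n^2e^{-2n\eps^2}$. By the Borel--Cantelli lemma, $\text{(I)}\to0$ almost surely.

\subsection{The term (II)}
The factor of $2$ comes from counting the deleted points. We instead charge each deleted pair its length relative to the margin:
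\[
W_\g=\frac1n\sum_{\{i,j\}\in M_\g}\frac{\rho(X_i,X_j)}{\g}.
\]
A pair much shorter than $\g$ is almost invisible to functions that vary on the scale $\g$. Because the matchings are nested, each pair is expensive at only a few margins.

\begin{lemma}\label{lem:transport}
The following hold for every sample and every closest-first order.
\begin{itemize}
\item[(a)] $\sum_{\g\in\D}W_\g\le1$.
\item[(b)] If $\varphi:\X\to[0,1]$ is $\ell$-Lipschitz and vanishes on $S_\g^y$, then
\[
\frac1n\sum_{i=1}^n\big(2\cdot\ind{Y_i=y}-1\big)\varphi(X_i)\le\ell\g W_\g .
\]
\end{itemize}
\end{lemma}

Fix $\eps>0$, and let $E_y=\{s_y>0\}$. These sets are disjoint, and $h^*=y$ on $E_y$. Choose Lipschitz functions $g_y:\X\to[0,1]$ with $\int|g_y-\mathbf 1_{E_y}|\,d\mu\le\eps$. One may take $(1-\rho(\cdot,C)/t)_+$, with $C\subset E_y$ closed and of nearly full measure in $E_y$, and $t$ small. Let $\Gamma\subset\D$ consist of $\lceil1/\eps\rceil$ margins $\g$, each so small that every $g_y$ is $(1/\g)$-Lipschitz. Let $\Pi$ be a countable Borel partition with cells of diameter at most $\eps\min\Gamma/5$. None of these choices depends on the sample.

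By Lemma~\ref{lem:transport}(a), some $\g\in\Gamma$ has $W_\g\le\eps$. For this $\g$, put
\[
u_y(x)=\min\{1,\,4\rho(x,S_\g^y)/\g\},\qquad\varphi_y=u_yg_y .
\]
The function $\varphi_y$ is $(5/\g)$-Lipschitz and vanishes on $S^y_\g$. It is uniformly within $\eps$ of a $[0,1]$-valued function that is constant on the cells of $\Pi$. Therefore
\begin{align*}
\int_{E_y}s_yu_y\,d\mu&\le\eps+\int s_y\varphi_y\,d\mu\\
&\le3\eps+\Delta_n(\Pi)+\frac1n\sum_{i=1}^n\big(2\cdot\ind{Y_i=y}-1\big)\varphi_y(X_i)\ \le\ 8\eps+\Delta_n(\Pi),
\end{align*}
where the last step is Lemma~\ref{lem:transport}(b). By \eqref{eq:near}, $h_\g(x)\neq y$ implies $u_y(x)=1$. Summing over $y$, and writing $s^*=\max_y(s_y)_+$, we obtain
\begin{equation}\label{eq:majority}
\int s^*\,\ind{h_\g\ne h^*}\,d\mu\le k\big(8\eps+\Delta_n(\Pi)\big).
\end{equation}
Since $\eps$ is arbitrary, \eqref{eq:cells} shows that the minimum over $\g\in\D$ of the left side of \eqref{eq:majority} tends to zero almost surely.

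If $k=2$, that left side equals $R(h_\g)-R^*$ by \eqref{eq:excess}. In the other case $s^*>0$ almost everywhere, and for every $t>0$,
\[
R(h_\g)-R^*\le\mu(h_\g\ne h^*)\le\mu(s^*\le t)+\frac1t\int s^*\,\ind{h_\g\ne h^*}\,d\mu .
\]
Minimize over $\g$, let $n\to\infty$, and then let $t\to0$. In both cases $\text{(II)}\to0$ almost surely, which proves Theorem~\ref{thm:main}.\qed

\section{Rates of convergence}
In this section $\Y=\{-1,1\}$. We consider the following conditions, with $c_0,A\ge1$, $d,\lambda>0$, $0<\beta\le1$ and $\alpha\ge0$.
\begin{itemize}
\item[(D)] $\X$ has diameter at most $1$. For $0<r\le r'$, every ball of radius $r'$ is covered by at most $c_0(r'/r)^d$ sets of diameter at most $r$.
\item[(H)] $|s(x)-s(x')|\le\lambda\rho(x,x')^\beta$ for all $x,x'$.
\item[(T)] $\mu(0<|s|\le t)\le At^\alpha$ for all $t>0$.
\end{itemize}
After rescaling, (D) holds for bounded subsets of $\mathbb R^d$ and for bounded spaces of doubling dimension $d$. We call $\mu$ \emph{regular} if, for some $c_1>0$, we have $\mu(B(x,r))\ge c_1r^d$ for $\mu$-almost all $x$ and all $r\le1$.

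\begin{theorem}\label{thm:rates}
Assume (D), (H) and (T), and use the shuffled order. Let
\[
\text{(a)}\quad\kappa=\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d},\qquad\text{or}\qquad
\text{(b)}\quad\kappa=\frac{\beta(1+\alpha)}{2\beta+d}\ \text{ if $\mu$ is regular and $\alpha\beta\le d$}.
\]
For each $n\ge2$ there is a $\g\in\D$, depending only on $n$ and the constants in the assumptions, such that
\[
\E R(h_\g)-R^*\le C\Big(\frac{\log^{2d+1}n}{n}\Big)^{\kappa}.
\]
Here $C$ depends only on those constants. If $\alpha=0$ or $\mu(s=0)=0$, the same bound holds for the validated classifier $\hat h_n$.
\end{theorem}

On $[0,1]^d$, every learner has worst-case expected excess risk $\Omega(n^{-\kappa})$ under (H) and (T). This is Theorem~4.1 of \citet{AT07} in case (a), where bounded densities suffice, and their Theorem~3.5 in case (b).

The proof compares the true labels with auxiliary iid labels of smaller, constant bias. The auxiliary labels leave few survivors of the wrong sign. Restoring the true labels one at a time then adds survivors of the right sign, or removes wrong ones, close to the labels that were changed.

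\subsection{The scan as a monotone map}
Fix locations $x_1,\dots,x_n$ and an order. Describe a state by a vector $z\in\{-1,0,1\}^n$, where $0$ marks an absent point. Scanning $\{i,j\}$ sets $z_i$ and $z_j$ to zero if $z_iz_j=-1$, and otherwise does nothing. For $r\in\D$, let $T_r(z)$ be the result of scanning all pairs at distance less than $r$. For $B\subset\X$, define the \emph{charge}
\[
F_B(z)=\sum_{i:\,x_i\in B}T_r(z)_i .
\]
Clearly $F_B(-z)=-F_B(z)$ and $F_B(z)+F_{\X\setminus B}(z)=\sum_iz_i$. Let $e_i$ denote the $i$th unit vector.

\begin{lemma}\label{lem:one}
If $z$ and $z+e_i$ are states, then $T_r(z+e_i)=T_r(z)+e_j$ for some $j$. In particular, every $F_B$ is nondecreasing in each coordinate.
\end{lemma}

The next bound resembles the gambler's ruin estimate. It does not depend on the geometry or on the number of points in $B$.

\begin{lemma}\label{lem:ruin}
Fix the locations and the order. Let $Z_1,\dots,Z_n$ be iid signs with mean $\theta\in[0,1)$. For all $B\subset\X$ and $a>0$,
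\[
\P\big(F_B(Z)\le-a\big)\le e^{-\theta a}.
\]
\end{lemma}

Shuffling is used only to keep the index $j$ of Lemma~\ref{lem:one} close to $i$.

\begin{lemma}\label{lem:short}
Fix the locations, the states $z$ and $z+e_i$, and $r\in\D$. Let $K\ge1$ and $L=3K\log(en)$. Under the shuffled order, the index $j$ of Lemma~\ref{lem:one} satisfies $\rho(x_i,x_j)\le2Lr$ with probability at least $1-n^3e^{-K}$.
\end{lemma}

\subsection{A pointwise bound}
A majority vote over a ball $B$ detects a bias $\delta$ once $n\delta^2\mu(B)$ is large. Greedy deletion does the same, up to a local covering number. The following statement holds in any separable space.

\begin{theorem}\label{thm:point}
Use the shuffled order. Let $K\ge1$, $L=3K\log(en)$, $\g\in\D$, $x\in\X$ and $0<\delta\le1$. Suppose that $s\ge\delta$ on $B(x,2\g)$, that this ball is covered by $N$ sets of diameter at most $\g/(32L)$, and that
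\[
n\delta^2\mu\big(B(x,\g/8)\big)\ge32KN .
\]
Then with probability at least $1-5n^4e^{-K}$, the set $S_\g$ has a positive point in $B(x,\g/4)$, and hence $h_\g(x)=1$. The symmetric statement holds if $s\le-\delta$ on $B(x,2\g)$.
\end{theorem}

\begin{proof}
Choose $r\in\D$ with $\g/(32L)<r\le\g/(16L)$. All charges refer to $T_r$. Put $B_1=B(x,\g/4)$ and $B_2=B(x,5\g/4)$. Take iid uniform variables $U_i\in[0,1]$, independent of the locations and of the order, and define two vectors of signs by
\[
Y_i=1\iff U_i\le\frac{1+s(X_i)}2,\qquad\qquad Z_i=1\iff U_i\le\frac12+\frac\delta4 .
\]
The $Y_i$ are distributed as the true labels. The $Z_i$ are iid with mean $\delta/2$, and $Z_i\le Y_i$ whenever $X_i\in B(x,2\g)$.

\emph{Step 1: the auxiliary labels leave few negative points.}
Partition $B_2$ into at most $N$ cells of diameter less than $r$. At most $n$ cells contain sample points. Condition on the locations and the order, and apply Lemma~\ref{lem:ruin} to these cells and to $B_1$. With probability at least $1-(n+1)e^{-K}$, all of them have charge greater than $-2K/\delta$ under $Z$. The nonzero entries of $T_r(Z)$ within one cell have the same sign. Thus
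\begin{equation}\label{eq:aux}
\#\{i:X_i\in B_2,\ T_r(Z)_i=-1\}\le\frac{2KN}{\delta},\qquad F_{B_1}(Z)\ge-\frac{2K}\delta .
\end{equation}

\emph{Step 2: many labels near $x$ increase.}
Let $V$ count the indices with $X_i\in B(x,\g/8)$, $Z_i=-1$ and $Y_i=1$. This variable is binomial, and $\E V\ge n\delta\mu(B(x,\g/8))/4\ge8KN/\delta$. By Chernoff's bound, $V\ge4KN/\delta$ with probability at least $1-e^{-\E V/8}\ge1-e^{-K}$.

\emph{Step 3: the changes stay local.}
Pass from $Z$ to $Y=(Y_i)$ by changing the differing coordinates in order of index, each in two unit steps through $0$. This gives at most $2n$ steps $\pm e_i$, determined by the locations and the $U_i$. Condition on these variables and apply Lemma~\ref{lem:short} to each step. With probability at least $1-2n^4e^{-K}$, every step $\pm e_i$ changes $T_r$ by $\pm e_j$, with the same sign, where $\rho(X_i,X_j)\le2Lr\le\g/8$.

Downward steps occur only outside $B(x,2\g)$, so they do not affect $T_r$ on $B_2$. Each index counted by $V$ contributes two upward steps, and both land in $B_1$. Hence
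\begin{equation}\label{eq:compare}
T_r(Y)_i\ge T_r(Z)_i\ \text{ whenever }X_i\in B_2,\qquad F_{B_1}(Y)\ge F_{B_1}(Z)+2V .
\end{equation}

\emph{Step 4: from $r$ to $\g$.}
The three events above hold together with probability at least $1-5n^4e^{-K}$. On them, \eqref{eq:aux} and \eqref{eq:compare} show that $S_r$ has at least $6KN/\delta$ positive points in $B_1$, and at most $2KN/\delta$ negative points in $B_2$. Each positive point of $B_1$ in $S_r\setminus S_\g$ is deleted together with its own negative point of $S_r$, which lies in $B_2$. So some positive point of $B_1$ belongs to $S_\g$, and \eqref{eq:near} applies.
\end{proof}

The conclusion leaves room to speed up queries. All survivors of the wrong sign are farther than $3\g/4$ from $x$, so a $3$-approximate nearest neighbor gives the same prediction. So does the exact nearest neighbor in a $(\g/4)$-net of $S_\g$.

\subsection{Proof of Theorem~\ref{thm:rates}}
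Take $K=5\log n$ and $L=3K\log(en)$, and put
\[
\Lambda=128Kc_0(64L)^d=O(\log^{2d+1}n),\qquad t=2\lambda(2\g)^\beta .
\]
The margins chosen below tend to zero. By enlarging $C$, we may assume that $\Lambda\le n$ and $\g,t\le1$.

\paragraph{A fixed margin.}
If $|s(x)|>t$, then by (H) the function $s$ has constant sign and modulus at least $|s(x)|/2$ on $B(x,2\g)$. By (D), we may take $N\le c_0(64L)^d$. So Theorem~\ref{thm:point} applies with $\delta=|s(x)|/2$, unless $x$ lies in
\[
G=\big\{x:\ |s(x)|>t,\ \ n\,s(x)^2\mu(B(x,\g/8))<\Lambda\big\}.
\]
By \eqref{eq:excess}, Fubini's theorem and (T),
\begin{equation}\label{eq:risk}
\E R(h_\g)-R^*\le At^{1+\alpha}+\frac5n+\int_G|s|\,d\mu .
\end{equation}

In case (a), partition $\X$ into at most $c_0(32/\g)^d$ Borel cells of diameter at most $\g/16$. The ball $B(x,\g/8)$ contains the cell of $x$. Since $|s|\le s^2/t$ on $G$,
\[
\int_G|s|\,d\mu\le\frac{\Lambda}{nt}\int\frac{d\mu(x)}{\mu(B(x,\g/8))}\le\frac{c_0\Lambda}{nt}\Big(\frac{32}\g\Big)^d .
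\]
Choose $\g\in\D$ within a factor of $2$ of $(\Lambda/n)^{1/((2+\alpha)\beta+d)}$. Then every term of \eqref{eq:risk} is $O((\Lambda/n)^\kappa)$.

In case (b), take the least $\g\in\D$ with $nt^2c_1(\g/8)^d\ge\Lambda$. It is of order $(\Lambda/n)^{1/(2\beta+d)}$, and $\mu(G)=0$. Since $\alpha\beta\le d$ implies $\kappa<1$, the bound again follows from \eqref{eq:risk}.

\paragraph{The validated margin.}
This part is the usual analysis of hold-out selection under low noise \citep[Chapter~8]{Massart07}. Keep $\g$ and $t$ as above. In both cases $K/n=O(t^{2+\alpha})$; in case (b) this uses $\alpha\beta\le d$.

Write $\mathcal E(h)=R(h)-R^*$. The variable $\ind{h(X)\neq Y}-\ind{h^*(X)\ne Y}$ has mean $\mathcal E(h)$. If $\alpha=0$ or $\mu(s=0)=0$, its second moment is
\[
v(h)=\mu(h\ne h^*)\le At^\alpha+\mathcal E(h)/t .
\]
Let $\hat{\mathcal E}(h)$ be its average over the validation sample. By Bernstein's inequality, with probability at least $1-2n^2e^{-K}$, all candidates $h$ satisfy
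\[
|\hat{\mathcal E}(h)-\mathcal E(h)|\le\sqrt{\frac{2Kv(h)}n}+\frac{2K}n\le\frac{t\,v(h)}2+\frac{3K}{nt}\le\frac{\mathcal E(h)}2+b,
\]
where $b=At^{1+\alpha}/2+3K/(nt)=O(t^{1+\alpha})$. Since $\hat h_n$ minimizes $\hat{\mathcal E}$, on this event $\mathcal E(\hat h_n)\le3\mathcal E(h_\g)+4b$. The complementary event has probability at most $2n^{-3}$. Taking expectations finishes the proof.\qed

\section{More than two labels}
Theorem~\ref{thm:main} shows that greedy deletion finds a label that holds a majority. It can miss a label that holds only a plurality. On geometrically spaced points the scan behaves like the majority algorithm of \citet{BM91}, which has this same limitation. Repeating such a configuration at infinitely many scales gives the following result, proved in the Appendix.

\begin{theorem}\label{thm:counter}
Let $1/3<p<1/2$. There is a distribution on $[0,1]\times\{1,2,3\}$ whose Bayes label is almost everywhere unique and has conditional probability at least $p$, with the following property. For some $c>0$ and some sequence $n_j\to\infty$, any closest-first orders satisfy
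\[
\P\Big(\min_{\g\in\D}R(h_\g)\ge R^*+c\Big)\to1\qquad\text{along }n=n_j .
\]
\end{theorem}

Nevertheless, the NP-hardness of vertex cover does not stand in the way of an efficient and consistent margin-based rule. Let $\Y=\{1,\dots,k\}$ and fix $\g\in\D$. Put $I_1=S^1$, and for $j=2,\dots,k$ let
\[
I_j=\text{a largest $\g$-separated subset of }I_{j-1}\cup S^j .
\]
There are no conflicts within $I_{j-1}$ or within $S^j$. So each step is a bipartite vertex cover problem, which we solve by a fixed polynomial-time matching algorithm. This procedure is a single pass of expansion moves in the sense of \citet{BVZ01}. For $k=2$ it is the inner routine of \citet{KW15}. As $\g$ varies there are at most $n^2$ distinct conflict graphs. Let $\tilde h_n$ be the classifier $h_{I_k}$ with $\g$ chosen by validation.

\begin{theorem}\label{thm:multi}
For every separable metric space, every finite $k$ and every distribution, $R(\tilde h_n)\to R^*$ almost surely.
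\end{theorem}

\begin{proof}
Fix $\eps>0$ and let $f_j=\max_{y\le j}\eta_y$. There are a margin $\g\in\D$ and, for each $j\ge2$, closed sets
\[
A_j\subset\{f_{j-1}\ge\eta_j\},\qquad A'_j\subset\{f_{j-1}<\eta_j\}
\]
at distance at least $\g$ from each other, with $\mu(A_j\cup A_j')\ge1-\eps$. Indeed, start from closed subsets of total measure greater than $1-\eps$, and remove from the first all points at distance less than $\g$ from the second. The measure removed tends to zero with $\g$.

Let $\Pi$ be a countable Borel partition with cells of diameter less than $\g/2$, such that each $A_j$ and $A_j'$ is a union of cells. Write $\Delta=\Delta_n(\Pi)$ and
\[
\zeta_j=\int f_j\,d\mu-\frac{|I_j|}n .
\]
Then $\zeta_1\le\Delta$. The points of $I_{j-1}$ in any one cell share a label, which is less than $j$. Hence $|I_{j-1}\setminus A_j|/n\le\int_{\X\setminus A_j}f_{j-1}\,d\mu+\Delta$. Since $f_j=f_{j-1}$ on $A_j$ and $f_j=\eta_j$ on $A'_j$, we get
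\[
\frac{|I_{j-1}\cap A_j|}n\ge\int_{A_j}f_j\,d\mu-\zeta_{j-1}-\Delta,\qquad\frac{|S^j\cap A_j'|}{n}\ge\int_{A_j'}f_j\,d\mu-\Delta .
\]
The union of these two sub-samples is $\g$-separated, so it is no larger than $I_j$. Thus $\zeta_j\le\zeta_{j-1}+\eps+2\Delta$, and $\zeta_k\le k(\eps+2\Delta)$.

By \eqref{eq:near}, $h_{I_k}$ is constant on each cell that meets $I_k$, and agrees there with the label in $I_k$. Summing over these cells,
\[
1-R(h_{I_k})\ge\frac{|I_k|}n-\Delta\ge1-R^*-k\eps-(2k+1)\Delta .
\]
By \eqref{eq:cells} and the argument of Section~\ref{sec:I}, $\limsup_nR(\tilde h_n)\le R^*+k\eps$ almost surely. Now let $\eps\to0$.
\end{proof}

\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:transport}}
For (a), the union of the nested matchings $M_\g$ is a matching, so it has at most $n/2$ pairs. Pairs of length zero contribute nothing. A pair of length $a>0$ belongs to $M_\g$ only if $\g>a$, and $\sum_{\g\in\D,\,\g>a}a/\g\le2$.

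For (b), split the sum into survivors and deleted pairs. A survivor with label $y$ contributes zero. Any other survivor contributes at most zero, and so does a deleted pair in which neither label is $y$. A deleted pair with $Y_i=y\ne Y_j$ contributes $\varphi(X_i)-\varphi(X_j)\le\ell\rho(X_i,X_j)$.\qed

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}
Suppose the current states are $z$ and $z'=z+e_a$, and scan one pair. A pair not containing $a$ acts in the same way on both states. So consider a pair $\{a,b\}$. Here $(z_a,z_a')$ is $(-1,0)$ or $(0,1)$, and $z_b=z'_b$. A deletion occurs in just two cases, written in the coordinates $(a,b)$.
\begin{itemize}
\item If $z=(-1,1)$ and $z'=(0,1)$, the new states are $(0,0)$ and $(0,1)$.
\item If $z=(0,-1)$ and $z'=(1,-1)$, the new states are $(0,-1)$ and $(0,0)$.
\end{itemize}
In both cases the difference moves from $e_a$ to $e_b$. In all other cases it stays at $e_a$. The lemma follows by induction along the scan.\qed

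\subsection{Proof of Lemma~\ref{lem:ruin}}
Let $\P_u$ be the law of $n$ iid signs with mean $u\in[0,1)$. Let $H=\{F_B(Z)\le-a\}$, which we may assume is nonempty. Differentiating the product measure gives
\[
\frac{d}{du}\log\P_u(H)=\frac{1}{1-u^2}\Big(\E_u\Big[\sum_iZ_i\,\Big|\,H\Big]-\E_u\sum_iZ_i\Big).
\]
Recall that $\sum_iZ_i=F_B+F_{\X\setminus B}$. By Lemma~\ref{lem:one}, the event $H$ is decreasing and $F_{\X\setminus B}$ is increasing. Under a product measure, an increasing function and a decreasing function have nonpositive covariance \citep{Harris60}. Hence
\[
\E_u[F_{\X\setminus B}\mid H]\le\E_uF_{\X\setminus B}.
\]
Since $F_B$ is odd and increasing, $\E_uF_B\ge\E_0F_B=0$, whereas $\E_u[F_B\mid H]\le-a$. The derivative is therefore at most $-a$. Integrate over $u\in[0,\theta]$.\qed

\subsection{Proof of Lemma~\ref{lem:short}}
We bound the number of times the difference of Section~\ref{app:one} moves during one class. Condition on the orders of all earlier classes, so that the two states at the start of this class are fixed.

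Give each pair in the class an independent Poisson clock of rate one, and scan the pair in both states whenever its clock rings. Only the first ring of a clock can have an effect, and the first rings come in uniformly random order. This realizes the shuffled scan as a finite-state Markov chain $(z_\tau,z'_\tau)_{\tau\ge0}$, with $z'_\tau=z_\tau+e_{a_\tau}$.

For a state $z$ and an index $v$, let $D(z,v)$ be the number of pairs $\{v,w\}$ in the class with $z_vz_w=-1$. Then $D(z_\tau,v)$ is the rate at which $v$ is deleted, and it is nonincreasing in $\tau$. The process
\[
\ind{(z_\tau)_v\ne0}\,\exp\Big(\int_0^\tau D(z_\sigma,v)\,d\sigma\Big)
\]
is a nonnegative martingale with initial value at most one. If $\tau D(z_\tau,v)>K$ for some $\tau$, then this martingale exceeds $e^K$. By the maximal inequality, that has probability at most $e^{-K}$. The same holds for $z'$. So outside an event of probability $2ne^{-K}$,
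\begin{equation}\label{eq:degree}
D(z_\tau,v)\le K/\tau\quad\text{and}\quad D(z'_\tau,v)\le K/\tau\qquad\text{for all $v$ and all }\tau>0 .
\end{equation}

By Section~\ref{app:one}, the index $a_\tau$ moves at rate $q_\tau=D(z_\tau,a_\tau)+D(z'_\tau,a_\tau)$. One of these two terms is zero, since $a_\tau$ is absent from one of the states. Under \eqref{eq:degree}, the integer $q_\tau$ is at most $\min\{n,K/\tau\}$, and so vanishes for $\tau>K$. Therefore
\[
\int_0^\infty q_\tau\,d\tau\le K+\int_{K/n}^K\frac K\tau\,d\tau=K\log(en).
\]
Let $J_\tau$ count the moves up to time $\tau$. Then $\exp\big(J_\tau-(e-1)\int_0^\tau q_\sigma\,d\sigma\big)$ is a nonnegative martingale starting at one. It stays below $e^K$ with probability at least $1-e^{-K}$. Thus, outside an event of probability $(2n+1)e^{-K}$,
\[
J_\infty\le K+(e-1)K\log(en)\le L .
\]

There are at most $\binom n2$ nonempty classes, and $\binom n2(2n+1)\le n^3$. So with probability at least $1-n^3e^{-K}$, the difference moves at most $L$ times in every class. The total distance it travels is then at most $L(r+r/2+r/4+\cdots)=2Lr$.\qed

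\subsection{Proof of Theorem~\ref{thm:counter}}
\paragraph{The distribution.}
Level $j$ of the construction consists of $N_j$ disjoint intervals of length $\ell_j$. Level $0$ is $[0,1]$. Put
\[
n_j=(N_j+1)^4,\qquad m_j=n_j^3,\qquad N_{j+1}=N_jm_j,\qquad\ell_{j+1}=\ell_j8^{-m_j-2}.
\]
Note that $N_j\ge2^j$ and $\ell_j\in\D$. A level-$j$ interval $[a,a+\ell_j]$ has as its \emph{guard} the point $a+\ell_j$. Its \emph{children}, which belong to level $j+1$, are
\[
[a+b_i-\ell_{j+1},\ a+b_i],\qquad b_i=\ell_j8^{-i},\quad i=1,\dots,m_j .
\]
Since $\ell_{j+1}\le b_i/64$, we have the following facts, the third by induction on $j$.
\begin{itemize}
\item For $i<i'$, all distances between children $i$ and $i'$ lie in $(b_i/2,b_i)$.
\item All distances between the guard and the children lie in $(\ell_j/2,\ell_j)$.
\item Other level-$j$ intervals, and guards of earlier levels, are farther than $2\ell_j$ from the interval.
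\end{itemize}

Let $\nu$ be the probability measure that gives mass $1/N_j$ to every level-$j$ interval, for all $j$. Put $q=(1-p)/2<p$. With probability $1/2$, draw $X$ from $\nu$ and give it the labels $1,2,3$ with probabilities $p,q,q$. For each $j\ge0$, with probability $2^{-j-2}$, let $X$ be a uniformly chosen level-$j$ guard and give it label $2$. The Bayes label is $1$ for $\nu$-almost every point and $2$ on the guards, and
\begin{equation}\label{eq:counter}
R(h)-R^*\ge\tfrac12(p-q)\,\nu(h\ne1).
\end{equation}

\paragraph{The sample.}
Let $n=n_j$ and $j\to\infty$. Two sample points share a level-$(j+1)$ interval with probability at most $n^2/N_{j+1}\to0$. The number of points at each level-$j$ guard is binomial with mean at least $N_j^2/4$. By Chernoff's bound, with probability tending to one, all these numbers exceed $N_j$.

Condition on the level-$(j+1)$ interval, or the guard of level at most $j$, that contains each sample point, and assume that both events just described are favorable. The labels of the points in the children are then iid. Their common law tends to $(p,q,q)$, and for large $j$ each label has probability at most $p$.

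Inside a level-$j$ interval, every closest-first order takes up the occupied children from left to right. The survivors among the points taken up so far share one label; call them the \emph{pile}. A new point joins the pile if the pile is empty or has its label. Otherwise it is deleted together with one point of the pile. The size and label of the pile do not depend on the order within classes.

Suppose that at a given stage the pile has label $y$ and size at least $w\ge1$. Then among the points taken up since it was last empty, label $y$ outnumbers all others together by at least $w$. Read these labels backwards and apply the gambler's ruin formula. This gives
\begin{equation}\label{eq:pile}
\P(\text{the pile has label $y$ and size at least }w)\le\vartheta^{\,w},\qquad\vartheta=\frac p{1-p}<1 .
\end{equation}

\paragraph{Margins $\g\ge\ell_j$.}
By \eqref{eq:pile}, with probability at least $1-3N_j\vartheta^{N_j}$, every completed pile has fewer than $N_j$ points. Then each level-$j$ guard still has a survivor at margin $\ell_j$, so all survivors in its interval have label $2$. The sample points outside these intervals also have label $2$. Hence $h_\g\equiv2$ for all $\g\ge\ell_j$.

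\paragraph{Margins $\g\le\ell_j/2$.}
The children with $b_i\le\g$ have been taken up, and the other children and the guards are untouched. Let $x$ lie in an unoccupied child. Its nearest survivor is in its own level-$j$ interval. That survivor is at the guard, in the pile, or in one of two children: the nearest untouched occupied child on either side of $x$.

Let $H_x$ be the event that neither the pile nor these two children, where they exist, contain label $1$. On $H_x$ we have $h_\g(x)\ne1$. By \eqref{eq:pile} and independence, $\P(H_x)\ge(1-\vartheta)/4$.

The occupied children have total $\nu$-measure at most $n/N_{j+1}\le1/5$. So the $\nu$-measure of the points $x$ in unoccupied children for which $H_x$ occurs has mean at least $(1-\vartheta)/5$. It is a sum of $N_j$ independent terms in $[0,1/N_j]$, one for each level-$j$ interval. By Hoeffding's inequality, it is at least $(1-\vartheta)/10$, except with probability $\exp(-(1-\vartheta)^2N_j/50)$.

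The margins $\g\le\ell_j/2$ give at most $m_j+1$ distinct cases, a number polynomial in $N_j$, so a union bound covers them all. Together with the previous paragraph and \eqref{eq:counter}, this proves the theorem with $c=(p-q)(1-\vartheta)/20$.\qed

\end{document}
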